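# Global Mean-Variance Optimization in a Discounted MDP from On-Policy Trajectories, without Resets or Bellman Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to maximize the expected discounted return of a Markov decision process (MDP) under a bound on the variance of that return. With linear function approximation, existing actor-critic analyses guarantee only convergence to a stationary point. We show that on-policy trajectories suffice to match the *global* optimum over stationary policies. Suppose that the first two moments of the return of every stationary policy are nearly linear in $d$ state-action features. Our algorithm then reaches accuracy $\varepsilon$ in a number of episodes that is polynomial in $d$, the number of actions, the horizon and $1/\varepsilon$, and independent of the number of states. It needs no simulator, Bellman completeness, mixing or exploratory data. Its actor is greedy for an upper quantile of an ensemble of critics. The method also handles arbitrary critic classes under pushforward coverability, and there only the comparison policy has to be realizable. Lower bounds show that a nonstationary output and a linear dependence on the number of actions are necessary, and that polynomial running time would imply efficient learning of DNF formulas.

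## 1 Introduction

Two policies with the same expected return can expose a decision maker to very different risks. The classical response, due to Markowitz (1952), is to maximize the mean subject to a variance budget. In reinforcement learning (RL) this problem is difficult because the variance of the return obeys no principle of optimality (Sobel, 1982; Mannor & Tsitsiklis, 2013). For large state spaces, the standard method trains linear critics for the first two moments and moves an actor along the gradient of a Lagrangian (Prashanth & Ghavamzadeh, 2016). Sangadi et al. (2024) prove a finite-sample rate at which such a method approaches a stationary point. That point need not be feasible or close to optimal. We ask whether two moment critics, trained only on the actor's own trajectories, can solve the constrained problem itself.

**Main Contributions.** The answer is yes. The obstacle is that an optimal stationary mean-variance policy need not be greedy for its own critics. Those critics therefore satisfy only a Bellman *inequality*. A simulator could check the inequality state by state, but trajectories reveal only averages, in which violations can be hidden by slack elsewhere. Following the most optimistic critic may then refute just that one critic out of exponentially many.

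Our first contribution is an algorithm that overcomes this obstacle. Each action it takes is endorsed by a fixed fraction of an ensemble, so poor performance counts against many critics at once. For any finite critic class, under pushforward coverability, it competes with every stationary policy whose moments lie in the class (Theorem 3.2). We know of no such guarantee from trajectories alone, even for the mean.

Our second and main contribution removes the coverability assumption for linear critics (Theorem 4.2). Linear realizability forces coverability on the states where actions affect the moments, and the algorithm learns to ignore the other states. Theorem 4.3 shows that three apparent weaknesses of this result are unavoidable.

*Table 1: Guarantees with function approximation. "Resets" means restarting from previously visited states.*

| Paper | Objective | Guarantee | Data | Critic assumption |
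|---|---|---|---|---|
| Sangadi et al. (2024) | Mean-variance | Stationary point | I.i.d. on-policy transitions | Linear, exact at the start state |
| Yin et al. (2022) | Mean | Global | Resets | Linear, all policies |
| Tian et al. (2024) | Mean, with a mean constraint | Global | Resets | Linear, all policies |
| Weisz et al. (2023) | Mean | Global | Episodes | Linear, all policies |
| Mhammedi et al. (2024) | Mean | Global | Resets | General, optimal policy, coverability |
| **Theorem 3.2** | Mean-variance | Best realizable policy | Episodes | General, one policy, pushforward coverability |
| **Theorem 4.2** | Mean-variance | Best stationary policy | Episodes | Linear, all stationary policies |

**Related Work.** We group earlier results by the part of the algorithm they concern.

**Critic.** Tamar et al. (2016) and Sangadi et al. (2024) analyze temporal difference (TD) learning of the first two moments of a fixed policy. Our critic instead eliminates candidates by their average Bellman error, as in Jiang et al. (2017), and measures progress as in the halving algorithm (Littlestone, 1988). Pushforward coverage originates in offline RL (Xie & Jiang, 2021). Online guarantees under coverability have relied on Bellman completeness (Xie et al., 2023), realizable density ratios (Amortila et al., 2024) or resets (Mhammedi et al., 2024).

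**Actor-Critic.** Zhong et al. (2020) obtain global optimality for the long-run variance of per-step rewards, which is a different risk measure. Wang et al. (2025) reduce risk-sensitive RL to risk-neutral RL in a reward-augmented MDP, so their assumptions concern that larger MDP. For the mean, linear realizability of all policies was first exploited with a simulator (Lattimore et al., 2020; Yin et al., 2022). Weisz et al. (2023) removed the simulator, and we borrow their idea of skipping states where all actions are nearly equivalent. Quantile-based optimism appears in Bayes-UCB (Kaufmann et al., 2012).

## 2 Problem formulation

The MDP has finite state and action sets $\mathcal S,\mathcal A$, transition kernel $P$, rewards $r(s,a)\in[0,1]$, start state $s_0$ and discount factor $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$ and $\rho=(1-\gamma)r$. The normalized return is $G=\sum_{t\ge0}\gamma^t\rho(s_t,a_t)\in[0,1]$. For any policy, possibly history dependent, let
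$$V(\pi)=\mathbb E^\pi G,\qquad \Lambda(\pi)=\operatorname{Var}^\pi G,\qquad m(\pi)=\mathbb E^\pi\,(G,\;G^2/2).$$
As in Sangadi et al. (2024), the problem is posed over stationary randomized policies:
$$\max_\pi V(\pi)\quad\text{subject to}\quad\Lambda(\pi)\le c.\tag{1}$$

The learner runs finite episodes from $s_0$. It observes states and rewards, and can evaluate its critics or features at visited states. It cannot restart from another state and has no other knowledge of $\mathcal S$ or $P$. We say that it **$(\varepsilon,\delta)$-solves (1) against a set $\Pi$** of stationary policies if, with probability at least $1-\delta$, its output $\hat\pi$ satisfies
$$V(\hat\pi)\ge V(\pi)-\varepsilon\quad\text{and}\quad\Lambda(\hat\pi)\le c+\varepsilon\qquad\text{for all }\pi\in\Pi\text{ with }\Lambda(\pi)\le c.$$
Here $\varepsilon,\delta\in(0,1)$, and $\hat\pi$ may be history dependent.

For stationary $\pi$, let $M^\pi(s,a)$ be the expectation of $(G,G^2/2)$ starting from $(s,a)$, and let $M^\pi(s)=\sum_a\pi(a|s)M^\pi(s,a)$. Expanding $G=\rho+\gamma G'$ gives
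$$M^\pi(s,a)=b+\Gamma\sum_{s'}P(s'|s,a)M^\pi(s'),\qquad b=\binom{\rho}{\rho^2/2},\quad\Gamma=\begin{pmatrix}\gamma&0\\ \gamma\rho&\gamma^2\end{pmatrix},\tag{2}$$
where $\rho=\rho(s,a)$. Since $\rho+\gamma\le1$, the map $x\mapsto b+\Gamma x$ preserves $[0,1]^2$.

Write $\rho_t,b_t,\Gamma_t$ for the values at $(s_t,a_t)$. Given $w=(w',w'')\in\mathbb R^2$, define weights along a trajectory by $w_0=w$ and $w_{t+1}=\Gamma_t^\top w_t$. With $z_t=\sum_{i<t}\gamma^i\rho_i$, induction gives
$$w_t=\big(\gamma^t(w'+w''z_t),\,\gamma^{2t}w''\big),\qquad\|w_t\|_1\le\gamma^t\|w\|_1,\qquad\sum_{i<t}w_i\cdot b_i=w\cdot(z_t,z_t^2/2).\tag{3}$$

Finally, fix a default action $\bar a$. We measure how much the action matters at $s$ by
$$\operatorname{osc}^\pi(s)=\max_a\|M^\pi(s,a)-M^\pi(s,\bar a)\|_\infty.$$

## 3 Mean-variance ensemble critic

A *critic* is a map $f:\mathcal S\times\mathcal A\to[0,1]^2$, viewed as a guess for $M^\pi$. Let $\mathcal F$ be a finite class of critics. We first fix a direction $w$ with $\|w\|_1=1$ and a target $y$, and look for a policy with $w\cdot m(\hat\pi)\ge y-\varepsilon$.

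**Basic algorithm.** The actor is determined by a set $\mathcal L\subseteq\mathcal F$ of *live* critics, a rank $k$, and a *decision set* $D\subseteq\mathcal S$. Let $q(s,a,u)$ be the $k$-th largest of the numbers $u\cdot f(s,a)$, $f\in\mathcal L$, and let $q(s,u)=\max_aq(s,a,u)$.

Call $t$ a *decision time* if $t=0$ or $s_t\in D$. At a decision time, the actor plays an action $a_t$ maximizing $q(s_t,a,w_t)$. The $k$ live critics with the largest values of $w_t\cdot f(s_t,a_t)$ are then *active*. At all other times the actor plays $\bar a$. Ties are broken by a fixed order.

Episodes stop at $s_T$. For a decision time $t<T$, let $t'$ be the next decision time or $T$, whichever comes first. A critic $f$ that is active at $t$ incurs the TD error
$$\delta_t(f)=w_t\cdot f(s_t,a_t)-\sum_{i=t}^{t'-1}w_i\cdot b_i-\max_a w_{t'}\cdot f(s_{t'},a).\tag{4}$$
This critic is an *outlier at $s_{t'}$* if $t'<T$ and
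$$\max_a w_{t'}\cdot f(s_{t'},a)>q(s_{t'},w_{t'})+\eta.\tag{5}$$

Given $\varepsilon$, a number $C\ge1$ and an integer $I_0\ge0$, the parameters are
$$T=\lceil H\log\tfrac{10}{\varepsilon}\rceil,\quad\eta=\frac{\varepsilon}{10T},\quad I=I_0+\lfloor\log_2|\mathcal F|\rfloor+1,\quad p=\frac1{6I},\quad L=\frac{\log(1/p)}{8\eta},$$
$$J=\frac{L+2T}{\eta},\quad N_0=\Big\lceil\frac{48JT}{p}\Big\rceil,\quad\alpha=\frac{p\eta^2}{612|\mathcal A|CN_0T},\quad K=\Big\lceil\frac J\alpha\Big\rceil,\quad\xi=\frac{p}{12N_0T}.$$

> **Algorithm 1: Quantile-ensemble actor-critic, with input $(w,y)$**
>
> Set $\mathcal G=\{f\in\mathcal F:\max_aw\cdot f(s_0,a)\ge y-\eta\}$. Run at most $I$ of the following phases, aborting if $\mathcal G$ is empty.
>
> 1. Set $n=|\mathcal G|$, $k=\lfloor\alpha n\rfloor+1$, $\mathcal L=\mathcal G$, $\mathcal O=\emptyset$, and $N(f)=\Delta(f)=0$ for all $f$.
> 2. While $|\mathcal L|>n/4$:
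>    - **Actor.** Run one episode.
>    - **Critic.** For each decision time $t<T$ and each $f$ active at $t$, add $1$ to $N(f)$ and $\delta_t(f)$ to $\Delta(f)$.
>    - Delete from $\mathcal L$ every $f$ with $\Delta(f)>4\eta N(f)+L$. Such a critic is *refuted*.
>    - Move from $\mathcal L$ to $\mathcal O$ every remaining critic that was an outlier in this episode, and store one state $s(f)$ where this happened.
>    - If the phase has run $K$ episodes, **return** the uniform mixture of its $K$ actors.
> 3. If $|\mathcal O|\le n/4$, set $\mathcal G=\mathcal L\cup\mathcal O$. Otherwise keep $\mathcal G$, draw $f$ uniformly from $\mathcal O$, and use the *witness* $s(f)$ to update $D$.

A mixture draws one component at time zero and follows it forever. The rule for updating $D$ depends on the application.

**Bounds for the ensemble critic.** The following result underlies both of our upper bounds. Throughout, $\tilde O$ hides logarithmic factors.

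**Proposition 3.1.** *Suppose there are a stationary policy $\pi$, a critic $f^*\in\mathcal F$, a set $R\subseteq\mathcal S$ and a measure $\mu$ of mass at most $C$ such that:*

1. *$w\cdot m(\pi)\ge y$, and $\|f^*(s,a)-M^\pi(s,a)\|_\infty\le\eta$ for all $(s,a)$;*
2. *$P(E|s,a)\le\mu(E)+\xi$ for all $E\subseteq R$ and all $(s,a)$;*
3. *as long as no witness lies in $R$, at most $I_0$ witnesses are drawn, and $\operatorname{osc}^\pi(s)\le\eta/H$ for all $s\notin D$.*

*Then, with probability at least $1/2$, Algorithm 1 returns $\hat\pi$ with $w\cdot m(\hat\pi)\ge y-\varepsilon$. On every input it uses at most $IK=\tilde O(|\mathcal A|CI^3H^8/\varepsilon^6)$ episodes.*

The algorithm does not know $\pi$, $f^*$, $R$ or $\mu$. The simplest application keeps $D=\mathcal S$ throughout.

**Assumption 1 (pushforward coverability).** $\sum_{s'}\max_{s,a}P(s'|s,a)\le C$ for a known $C$.

**Theorem 3.2.** *Under Assumption 1, repeated calls to Algorithm 1 $(\varepsilon,\delta)$-solve (1) against $\{\pi\text{ stationary}:M^\pi\in\mathcal F\}$ using*
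$$\tilde O\big(|\mathcal A|\,C\,(1+\log|\mathcal F|)^3H^8/\varepsilon^8\big)$$
*episodes of length $\tilde O(H)$.*

**Discussion.** The class $\mathcal F$ need not be closed under any Bellman operator, and it need not contain the moments of any policy that the learner runs. Quantiles do not commute with Bellman backups, and a direct repair would multiply the quantile level by a small factor at every time step. Setting outliers aside avoids this exponential loss, because few critics can *ever* be outliers at a given state during a phase (Lemma 7.1).

## 4 Actor-critic with linear features

We now drop Assumption 1 and use features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|_2\le1$.

**Assumption 2.** There is a known $B\ge1$ such that, for every stationary $\pi$, each coordinate of $M^\pi$ is uniformly within $\zeta$ of $v^\top\phi$ for some $v$ with $\|v\|_2\le B$.

This is the two-moment form of linear $q^\pi$-realizability. It holds with $\zeta=0$ whenever $P$ is linear in known features $\varphi$: by (2), a rescaling of $(\rho,\rho^2,\varphi,\rho\varphi)$ works. It is stronger than the critic assumption of Sangadi et al. (2024), which concerns the start state and a parametric family of policies. On the other hand, we use none of their irreducibility, sampling or smoothness conditions.

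**Basic algorithm.** Take an $\eta/2$-net of the ball of radius $B$ in $\mathbb R^d$. Let $\mathcal F$ consist of the maps $(v^\top\phi,u^\top\phi)$, with $v,u$ in the net, clipped to $[0,1]^2$. Then $|\mathcal F|\le(1+4B/\eta)^{2d}$. Set
$$C=12dH,\qquad\lambda=\frac{\eta^2}{8H^2B^2},\qquad I_0=\lceil2d\log_2(5/\lambda)\rceil.$$
Maintain a matrix $\Sigma$, initially $\lambda$ times the identity, and use the decision set
$$D=\{s:\|\phi(s,a)-\phi(s,\bar a)\|_{\Sigma^{-1}}>1\text{ for some }a\}.\tag{6}$$
Every witness $s$ lies in $D$. To update $D$, take a difference $x=\phi(s,a)-\phi(s,\bar a)$ with $\|x\|_{\Sigma^{-1}}>1$ and add $xx^\top$ to $\Sigma$.

**Main results.** Realizability supplies coverability on the states where actions matter.

**Lemma 4.1.** *Under Assumption 2, let $\pi$ be stationary, $\omega>0$ and $R=\{s:\operatorname{osc}^\pi(s)>\omega\}$. There is a measure $\mu$ of mass at most $12dH$ such that, for all $E\subseteq R$ and all $(s,a)$,*
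$$P(E|s,a)\le\mu(E)+384\,dH\zeta/\omega.$$

**Theorem 4.2.** *There is a threshold $\zeta_0=\tilde\Omega\big(\varepsilon^3/(d^{7/2}H^7)\big)$ with the following property. If Assumption 2 holds with $\zeta\le\zeta_0$, then repeated calls to Algorithm 1 $(\varepsilon,\delta)$-solve (1) against all stationary policies using*
$$\tilde O\big(|\mathcal A|\,d^4H^9/\varepsilon^8\big)$$
*episodes of length $\tilde O(H)$. The bound is polylogarithmic in $B$ and $1/\delta$, and does not depend on $|\mathcal S|$.*

**Remark 1.** The episodes do not depend on $c$. One run therefore solves (1) for all budgets simultaneously.

**Need for memory and computation.** Our output uses the time and the accumulated reward, our bound grows with $|\mathcal A|$, and our ensemble is exponentially large in $d$. For the mean, Weisz et al. (2023) avoid dependence on past rewards and on $|\mathcal A|$, and Yin et al. (2022) achieve polynomial time with resets. Under a variance constraint, each of these costs is necessary.

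**Theorem 4.3.** *Consider instances with $\gamma=1/2$ that satisfy Assumption 2 with $\zeta=0$ and $B=\mathrm{poly}(d)$, and algorithms that $(\varepsilon,1/3)$-solve (1) against all stationary policies. There is an absolute constant $\varepsilon_0>0$ such that:*

*(a) If the output must be stationary, then $\Omega(|\mathcal S|)$ episodes are needed, even for $\varepsilon=\varepsilon_0$, $|\mathcal A|=2$ and $d=O(1)$.*

*(b) For unrestricted outputs, $\Omega(|\mathcal A|)$ episodes are needed, even for $\varepsilon=\varepsilon_0$ and $d=O(\log|\mathcal A|)$.*

*(c) Suppose that, for $|\mathcal A|=2$, both the algorithm and its output policy run in time $\mathrm{poly}(d,1/\varepsilon,\log|\mathcal S|)$. Then DNF formulas are PAC learnable in polynomial time.*

**Remark 2.** The conclusion of (c) is false if local pseudorandom generators with polynomial stretch exist (Daniely & Vardi, 2021).

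## 5 Concluding remarks

When the first two moments of all stationary policies are linear, on-policy trajectories suffice to match the best stationary policy under a variance constraint. The sample size is polynomial and independent of the state space. This requires a nonstationary output and, under a cryptographic assumption, superpolynomial computation. We have not optimized the exponents of $d$, $H$ and $1/\varepsilon$, and their optimal values remain open.

## References

- Amortila, P., Foster, D., Jiang, N., Sekhari, A., Xie, T. (2024). Harnessing density ratios for online reinforcement learning. *ICLR*.
- Awerbuch, B., Kleinberg, R. (2008). Online linear optimization and adaptive routing. *JCSS*.
- Daniely, A., Vardi, G. (2021). From local pseudorandom generators to hardness of learning. *COLT*.
- Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J., Schapire, R. (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
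- Kaufmann, E., Cappé, O., Garivier, A. (2012). On Bayesian upper confidence bounds for bandit problems. *AISTATS*.
- Lattimore, T., Szepesvári, C., Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Littlestone, N. (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*.
- Mannor, S., Tsitsiklis, J. (2013). Algorithmic aspects of mean-variance optimization in Markov decision processes. *EJOR*.
- Markowitz, H. (1952). Portfolio selection. *Journal of Finance*.
- Mhammedi, Z., Foster, D., Rakhlin, A. (2024). The power of resets in online reinforcement learning. arXiv:2404.15417.
- Prashanth L.A., Ghavamzadeh, M. (2016). Variance-constrained actor-critic algorithms for discounted and average reward MDPs. *Machine Learning*.
- Sangadi, T., Prashanth L.A., Jagannathan, K. (2024). A finite-sample analysis of an actor-critic algorithm for mean-variance optimization in a discounted MDP. arXiv:2406.07892.
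- Schapire, R. (1990). The strength of weak learnability. *Machine Learning*.
- Sobel, M. (1982). The variance of discounted Markov decision processes. *Journal of Applied Probability*.
- Tamar, A., Di Castro, D., Mannor, S. (2016). Learning the variance of the reward-to-go. *JMLR*.
- Tian, T., Yang, L., Szepesvári, C. (2024). Confident natural policy gradient for local planning in $q_\pi$-realizable constrained MDPs. arXiv:2406.18529.
- Wang, K., Liang, D., Kallus, N., Sun, W. (2025). A reductions approach to risk-sensitive reinforcement learning with optimized certainty equivalents. *ICML*.
- Weisz, G., György, A., Szepesvári, C. (2023). Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. *NeurIPS*.
- Xie, T., Foster, D., Bai, Y., Jiang, N., Kakade, S. (2023). The role of coverage in online reinforcement learning. *ICLR*.
- Xie, T., Jiang, N. (2021). Batch value-function approximation with only realizability. *ICML*.
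- Yin, D., Hao, B., Abbasi-Yadkori, Y., Lazić, N., Szepesvári, C. (2022). Efficient local planning with linear function approximation. arXiv:2108.05533.
- Zhong, H., Deng, X., Fang, E., Yang, Z., Wang, Z., Li, R. (2020). Risk-sensitive deep RL: Variance-constrained actor-critic provably finds globally optimal policy. arXiv:2012.14098.

# Supplementary Materials

## 6 Outline of the analysis

Along an episode, the quantile $q(s_t,w_t)$ telescopes. The gap between the target and the realized payoff is thereby charged to the TD errors and outlier events of the active critics. Each critic can absorb only a bounded excess charge before it is removed, and more than $\alpha n$ critics are charged at each decision time. A phase that lasts $K$ episodes must therefore nearly attain the target.

A shorter phase either halves the ensemble or sets many critics aside. Coverability implies that few critics are set aside at states in $R$, so a random witness is unlikely to lie in $R$. With linear features, each such witness reveals a new direction in which the comparison policy's critics are nearly flat. There are only $\tilde O(d)$ such directions.

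## 7 Proof of Proposition 3.1

Fix a phase. For an episode $j$ in which $f$ is live, let $q_j$ be the quantile function used in that episode, and put
$$E_{f,j}=\{s:\max_au\cdot f(s,a)>q_j(s,u)+\eta\text{ for some }\|u\|_1\le1\}.$$
Let $E_f$ be the union of these sets over the episodes of the phase in which $f$ is live.

**Lemma 7.1.** *Each state belongs to $E_f$ for at most $51|\mathcal A|\alpha n/\eta^2$ critics $f$.*

*Proof.* Suppose $s\in E_{f,j}$. Then $u\cdot f(s,a)>q_j(s,a,u)+\eta$ for some $a$ and $u$. By positive homogeneity, we may take $\|u\|_1=1$.

The $\ell_1$ unit circle has an $\eta/4$-net with at most $16/\eta+1$ points. Both $u\cdot f(s,a)$ and $q_j(s,a,u)$ are 1-Lipschitz in $u$ for the $\ell_1$ norm, so the gap exceeds $\eta/2$ at some net point $\bar u$. Hence some multiple $\ell$ of $\eta/2$ satisfies
$$q_j(s,a,\bar u)\le\ell<\bar u\cdot f(s,a).$$
For each $\bar u$, the relevant levels $\ell$ lie in an interval of length one, so there are at most $2/\eta+1$ of them.

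Fix $(a,\bar u,\ell)$, and consider the first episode with $q_j(s,a,\bar u)\le\ell$. At most $k-1\le\alpha n$ critics live in that episode have $\bar u\cdot f(s,a)>\ell$. The live set only shrinks, so no other critic is ever associated with this triple. Summing over the at most $51|\mathcal A|/\eta^2$ triples proves the lemma. ∎

Call a phase *bad* if $f^*$ is refuted in it, if it returns a policy with $w\cdot m(\hat\pi)<y-\varepsilon$, or if it draws a witness in $R$. By condition 1, $f^*$ belongs to the initial ensemble. Condition on the history before a phase, and suppose that no earlier phase was bad. Then $f^*\in\mathcal G$, and $\operatorname{osc}^\pi\le\eta/H$ outside $D$. We bound the probability of each of the three events by $p$.

**Step 1: The true critic survives.** Suppose $f^*$ is active at time $t$, and let $\mathbb E_t$ condition on everything up to and including $a_t$. By (2),
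$$w_i\cdot M^\pi(s_i,a_i)=w_i\cdot b_i+\mathbb E_i\big[w_{i+1}\cdot M^\pi(s_{i+1})\big].$$
For $t<i<t'$ we have $s_i\notin D$ and $a_i=\bar a$. Thus $w_i\cdot M^\pi(s_i)\le w_i\cdot M^\pi(s_i,a_i)+\gamma^i\eta/H$. Optional stopping at the bounded time $t'$ gives
$$w_t\cdot M^\pi(s_t,a_t)\le\mathbb E_t\Big[\sum_{i=t}^{t'-1}w_i\cdot b_i+\max_aw_{t'}\cdot M^\pi(s_{t'},a)\Big]+\eta.$$
Replacing $M^\pi$ by $f^*$ on both sides shows that $\mathbb E_t\delta_t(f^*)\le3\eta$.

For any critic $f$, the two subtracted terms in (4) add up to $w_t\cdot x$ for some $x\in[0,1]^2$, because the maps $x\mapsto b_i+\Gamma_ix$ preserve the square. Hence $|\delta_t(f)|\le1$, and given the past, $\delta_t(f)$ lies in an interval of length at most one.

By Hoeffding's lemma, $\exp\big(8\eta\,[\Delta(f^*)-4\eta N(f^*)]\big)$ is a supermartingale over the successive activations of $f^*$. By Ville's inequality, $f^*$ is refuted with probability at most $e^{-8\eta L}=p$.

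**Step 2: A full phase attains the target.** In every episode, $|\mathcal L|>n/4\ge|\mathcal A|(k-1)$. Each live critic has an action with $w\cdot f(s_0,a)\ge y-\eta$, so at least $k$ of them share such an action. Therefore $q(s_0,w)\ge y-\eta$.

If $f$ is active at $t$, then
$$q(s_t,w_t)\le w_t\cdot f(s_t,a_t)=\delta_t(f)+\sum_{i=t}^{t'-1}w_i\cdot b_i+\max_aw_{t'}\cdot f(s_{t'},a).$$
If $t'=T$, the last term is at most $\gamma^T$. Otherwise it is at most $q(s_{t'},w_{t'})+\eta+e_t(f)$, where $e_t(f)$ is the indicator that $f$ is an outlier at $s_{t'}$.

Average over the $k$ active critics and sum over the decision times. With $Y=\sum_{i<T}w_i\cdot b_i$, this gives the pathwise inequality
$$y-\eta\le Y+T\eta+\gamma^T+\frac1k\sum_t\sum_{f\text{ active at }t}\big(\delta_t(f)+e_t(f)\big).\tag{7}$$

Suppose the phase runs $K$ episodes. A critic is removed after the first episode in which it crosses its threshold or is an outlier. It therefore finishes with $\Delta(f)\le4\eta N(f)+L+T$ and with at most $T$ outlier events. Also $\sum_fN(f)\le kTK$ and $k>\alpha n$. Averaging (7) over the episodes gives
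$$\frac1K\sum_{j=1}^KY_j\ge y-\eta-5T\eta-\gamma^T-\frac{L+2T}{\alpha K}\ge y-(5T+2)\eta-\gamma^T.$$

By (3), $Y_j$ lies in a fixed interval of length at most one. Its conditional mean is within $\gamma^T$ of $w\cdot m(\pi_j)$, where $\pi_j$ is the $j$-th actor. Apply the Azuma–Hoeffding inequality to the centered $Y_j$, padded with zeros if the phase ends early. Their sum exceeds $K\eta$ with probability at most $e^{-2K\eta^2}\le p$, since $K\ge4L/\eta$. Outside this event, a returned mixture satisfies
$$w\cdot m(\hat\pi)\ge y-(5T+3)\eta-2\gamma^T\ge y-\varepsilon.$$

**Step 3: The witness avoids $R$.** If $k=1$, the quantile is a maximum over the live critics, so there are no outliers and no witness. Assume $k\ge2$, so that $k\le2\alpha n$. Let $n_R$ be the number of critics in $\mathcal O$ with $s(f)\in R$ at the end of the phase.

Since $\alpha K\le2J$, at most $kTK/N_0\le4JTn/N_0$ critics are activated more than $N_0$ times. Any other critic counted by $n_R$ is an outlier at a state of $R$ following one of its first $N_0$ activations.

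Consider such an activation, in episode $j$. The set $E_{f,j}$ is determined before that episode begins. By condition 2, the conditional probability that one of the remaining states of the episode lies in $E_{f,j}\cap R$ is at most $T(\mu(E_{f,j})+\xi)$. Sum over critics and their first $N_0$ activations, and use $E_{f,j}\subseteq E_f$ and Lemma 7.1:
$$\mathbb E\,n_R\le\frac{4JTn}{N_0}+N_0T\Big(\mathbb E\sum_f\mu(E_f)+n\xi\Big)\le n\Big(\frac{4JT}{N_0}+\frac{51N_0T|\mathcal A|C\alpha}{\eta^2}+N_0T\xi\Big)\le\frac{np}4.$$
A witness is drawn only when $|\mathcal O|>n/4$. The probability of drawing one in $R$ is therefore at most $4\,\mathbb E\,n_R/n\le p$.

**Step 4: Conclusion.** With probability at least $1-3pI=1/2$, no phase is bad. On this event, $\mathcal G$ always contains $f^*$. Each phase that does not return either halves $\mathcal G$ or draws a witness, so there are at most $\lfloor\log_2|\mathcal F|\rfloor+I_0=I-1$ such phases. Some phase therefore returns, and its output attains $y-\varepsilon$.

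Finally, $J=\tilde O(\eta^{-2})$ and $IK=O(|\mathcal A|CI^3J^2T^2/\eta^2)$, which is the stated episode bound. ∎

## 8 Proof of Theorem 3.2

We first reduce problem (1) to linear objectives.

**Lemma 8.1.** *Let $\Pi$ be a nonempty set of stationary policies. Suppose the conclusion of Proposition 3.1 holds whenever $y\le w\cdot m(\pi)$ for some $\pi\in\Pi$. Then $\tilde O(\varepsilon^{-2})$ calls to Algorithm 1 and $\tilde O(\varepsilon^{-4})$ further episodes $(20\varepsilon,\delta)$-solve (1) against $\Pi$, for all $c$ simultaneously.*

*Proof.* Let $\mathcal U$ be an $\varepsilon$-net of the $\ell_1$ unit circle, of size $O(1/\varepsilon)$. For each $w\in\mathcal U$ and each multiple $y$ of $\varepsilon$ in $[-2,1]$, call Algorithm 1 independently $\lceil\log_2(2|\mathcal U|/\delta)\rceil$ times. Estimate $m$ for every returned policy by Monte Carlo. The truncation bias is at most $\varepsilon/10$. So with probability at least $1-\delta/2$, all estimates $\hat m\in[0,1]^2$ are within $\varepsilon$ in the $\ell_\infty$ norm.

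For each $w\in\mathcal U$, consider the largest grid target attained by a policy in $\Pi$. With probability at least $1-\delta/2$, one of the calls with that target succeeds for every $w$. On both events, every $w\in\mathcal U$ has an estimate with $w\cdot\hat m\ge w\cdot m(\pi)-3\varepsilon$ for all $\pi\in\Pi$.

Passing to the nearest net point gives $\max_{\hat m}w\cdot(\hat m-m(\pi))\ge-4\varepsilon$ for every $w$ with $\|w\|_1=1$. By the separation theorem, each $m(\pi)$ is within $4\varepsilon$ in $\ell_\infty$ of the convex hull of the estimates.

The variance is $2m_2-m_1^2$, which is 4-Lipschitz on $[0,1]^2$ for the $\ell_\infty$ norm. Among the points of the hull with $2m_2-m_1^2\le c+16\varepsilon$, choose one that maximizes $m_1$, and output the corresponding mixture. If $\pi\in\Pi$ is feasible, such a point exists and has $m_1\ge V(\pi)-4\varepsilon$. The true moments of the mixture are within $\varepsilon$ of that point. Its mean is therefore at least $V(\pi)-5\varepsilon$, and its variance is at most $c+20\varepsilon$. ∎

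For Theorem 3.2, take $D=R=\mathcal S$, $I_0=0$ and $\mu(s')=\max_{s,a}P(s'|s,a)$. Condition 2 of Proposition 3.1 follows from Assumption 1. Condition 3 holds because every witness lies in $R$ and no state lies outside $D$. Apply Lemma 8.1 with accuracy $\varepsilon/20$. ∎

## 9 Proofs for the claims in Section 4

### 9.1 Proof of Lemma 4.1

For each $s\in R$, choose an action $a(s)$ such that $g(s)=M^\pi(s,a(s))-M^\pi(s)$ has $\|g(s)\|_1>\omega/2$. Split $R$ into four classes according to signs $\sigma_1,\sigma_2\in\{\pm1\}$ with $\sigma_ig_i(s)\ge0$. Suppose first that $E$ lies in one class.

**Step 1: Perturb the policy on $E$.** Put $\kappa=\omega/(2H)$. Let $\pi_E$ be the stationary policy that, at $s\in E$, plays $a(s)$ with probability $\kappa/\|g(s)\|_1\le1/H$, and otherwise follows $\pi$.

Let $u=(2\sigma_1,\sigma_2)$, with weights $u_t$ as in (3), and set $\psi=u\cdot(M^{\pi_E}-M^\pi)$. Subtracting the equations (2) for the two policies and unrolling gives
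$$\psi(s,a)=\kappa\sum_{t\ge1}\mathbb E^{\pi_E}_{s,a}\Big[\mathbf 1_E(s_t)\frac{u_t\cdot g(s_t)}{\|g(s_t)\|_1}\Big].$$
On $E$, formula (3) gives $u_t\cdot g=\gamma^t(2+\sigma_1\sigma_2z_t)|g_1|+\gamma^{2t}|g_2|$. This lies between $\gamma^{2t}\|g\|_1$ and $3\gamma^t\|g\|_1$. Consequently,
$$\kappa\gamma^2P(E|s,a)\le\psi(s,a)\le3\kappa\sum_{t\ge1}\gamma^t\,\mathbb P^{\pi_E}_{s,a}(s_t\in E).\tag{8}$$

Couple $\pi_E$ with $\pi$ until their first deviation. Then
$$\mathbb P^{\pi_E}_{s,a}(s_t\in E)\le\mathbb P^\pi_{s,a}(s_t\in E)+\frac1H\sum_{i=1}^{t-1}\mathbb P^\pi_{s,a}(s_i\in E).$$
Hence $\psi(s,a)\le6\kappa\,\nu_{s,a}(E)$, where $\nu_{s,a}=\sum_{t\ge1}\gamma^t\mathbb P^\pi_{s,a}(s_t\in\cdot)$. This measure has mass $\gamma H$ and does not depend on $E$.

**Step 2: Use linearity.** Among the feature vectors, choose a basis $\phi(s^j,a^j)$ of their span with the largest volume. By Cramer's rule, every feature vector is a combination of these at most $d$ vectors with coefficients in $[-1,1]$. This is the barycentric spanner of Awerbuch & Kleinberg (2008).

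The function $\psi$ is nonnegative, and by Assumption 2 it is within $6\zeta$ of a linear function of $\phi$. Therefore
$$\psi(s,a)\le\sum_j\psi(s^j,a^j)+12d\zeta\le6\kappa\sum_j\nu_{s^j,a^j}(E)+12d\zeta.$$
Let $\mu=6\gamma^{-2}\sum_j\nu_{s^j,a^j}$, which has mass at most $12dH$. The lower bound in (8) now gives $P(E|s,a)\le\mu(E)+96dH\zeta/\omega$. For general $E\subseteq R$, add this inequality over the four classes. ∎

### 9.2 Proof of Theorem 4.2

Set
$$\omega=\frac{\eta}{H\sqrt{32I_0}},\qquad\zeta_0=\frac{\xi\omega}{384dH}.$$
Then $2\zeta\le\omega\le\eta/(2H)$. Fix a stationary $\pi$ with $w\cdot m(\pi)\ge y$, and take $R$ and $\mu$ from Lemma 4.1. Condition 1 of Proposition 3.1 holds by the choice of the net, and condition 2 holds by Lemma 4.1. It remains to check condition 3.

Each witness more than doubles $\det\Sigma$ and adds at most $4$ to its trace. After $j$ witnesses, therefore, $2^j\le(1+4j/(d\lambda))^d$. Since $\lambda\le1$ and $1+4x\le5\cdot2^{x/2}$ for $x\ge0$, we obtain $2^{j/(2d)}\le5/\lambda$. Thus $j\le I_0$.

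Suppose no witness lies in $R$, and let $v$ be the parameter vector of either coordinate of $M^\pi$. Every added difference $x$ satisfies $|v^\top x|\le\omega+2\zeta\le2\omega$. Hence
$$\|v\|_\Sigma^2\le\lambda B^2+4I_0\omega^2=\frac{\eta^2}{4H^2}.$$
For $s\notin D$, the Cauchy–Schwarz inequality and (6) give $\operatorname{osc}^\pi(s)\le\eta/(2H)+2\zeta\le\eta/H$. This is condition 3.

Apply Lemma 8.1 with accuracy $\varepsilon/20$. Since $I=\tilde O(d)$ and $C=12dH$, the total number of episodes is $\tilde O(|\mathcal A|d^4H^9/\varepsilon^8)$. Also $\xi=\tilde\Omega(\varepsilon^2/(d^2H^4))$ and $\omega=\tilde\Omega(\varepsilon/(\sqrt d\,H^2))$, which gives the stated order of $\zeta_0$. ∎

### 9.3 Proof of Theorem 4.3

**A common construction.** Certain state-action pairs $e$ are *entries*. Each has a vector $x_e$ and a level $\beta_e\in[1/4,1/2]$, and a hidden vector $\theta$ satisfies $|\theta\cdot x_e|\le\beta_e$. Fix $h\in(0,1)$. From an entry $e$, the process runs as follows.

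1. Draw $X$ equal to each of $\pm1/(4\beta_e)$ with probability $2\beta_e^2$, and to $0$ otherwise. Thus $\mathbb EX=0$, $\mathbb EX^2=1/4$ and $\mathbb E|X|=\beta_e$.
2. Move to a *payment state* labeled $(X,\tilde x)$, where $\tilde x=\operatorname{sgn}(X)x_e/\beta_e$. Its reward is $1/2+X/4$.
3. Draw a type $\tau\in\{\pm1\}$ with mean $\theta\cdot\tilde x$. Move uniformly to one of $N$ *choice states* of that type. The $2N$ choice states are named by a hidden, uniformly random permutation.
4. The action selects a sign $Z\in\{\pm1\}$ and earns $1/2+hZ/2$. The process is then absorbed.

All other rewards equal $1/2$, and an entry is used at a fixed time, either $0$ or $1$. So $G=1/2+c_0(X+hZ)$, where $c_0\in\{1/16,1/32\}$.

*Realizability.* Under a stationary policy, $\mathbb E[Z|\tau]=\kappa_0+\kappa_1\tau$ for some $|\kappa_0|,|\kappa_1|\le1$. From a payment state, the first two moments of $X+hZ$ are
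$$X+h(\kappa_0+\kappa_1\theta\cdot\tilde x),\qquad X^2+2hX(\kappa_0+\kappa_1\theta\cdot\tilde x)+h^2.$$
From an entry, they are $h\kappa_0$ and $1/4+2h\kappa_1\theta\cdot x_e+h^2$.

Use the features $(1,x_e)$ at entries, $(1,X,X^2,\tilde x,X\tilde x)$ at payment states and $(1,Z)$ at choice states, in disjoint coordinates. Add indicator coordinates for the absorbing state and for a start state that precedes the entries. After rescaling, all instances below satisfy Assumption 2 with $\zeta=0$ and $B=\mathrm{poly}(d)$.

*What a solver must achieve.* Call $-\mathbb E[XZ]$ the *benefit* of a policy. It is at most $\mathbb E\beta_e$. If the policy plays the stationary rule $Z=-\tau$, the benefit equals $\mathbb E[\theta\cdot x_e]$. Moreover,
$$\operatorname{Var}(X+hZ)=\tfrac14+2h\,\mathbb E[XZ]+h^2\operatorname{Var}Z.$$
Suppose some stationary policy has benefit at least $\beta^*$. Set $c=c_0^2(1/4-2h\beta^*+h^2)$ and $\varepsilon=c_0^2h^2$. That policy is feasible, and every successful output has benefit at least $\beta^*-h$.

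**(a)** Make both actions at $s_0$ entries with $\beta_e=\theta\cdot x_e=1/2$, and take $\beta^*=1/2$ and $h=1/8$. A stationary output with mean sign $\bar Z(s)$ at choice state $s$ has benefit $-\kappa_1/2$, where
$$\kappa_1=\frac1{2N}\sum_s\tau(s)\bar Z(s).$$
Success requires $|\kappa_1|\ge3/4$.

After at most $N/10$ episodes, condition on the transcript, the output and the types of all visited choice states. The remaining types are uniformly permuted. Visited states contribute at most $1/20$ in absolute value to the conditional mean of $\kappa_1$, and so do unvisited states. By the variance formula for sampling without replacement, the conditional variance is at most $1/N$. Chebyshev's inequality bounds the success probability by $3/N$. Since $|\mathcal S|=2N+O(1)$, the claim follows.

**(b)** Make every action $a$ at $s_0$ an entry. Choose unit vectors $x_a$ in dimension $O(\log|\mathcal A|)$ with $|x_a\cdot x_{a'}|\le1/2$ for $a\ne a'$; normalized random sign vectors have this property with positive probability. Draw $a^*$ uniformly. Set $\theta=x_{a^*}/2$, $\beta_{a^*}=1/2$, and $\beta_a=1/4$ for the other actions. Take $\beta^*=1/2$, $h=1/8$ and $N=|\mathcal A|^3$.

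A successful output has benefit at least $3/8$, so it plays $a^*$ with probability at least $1/2$. Append one episode of the output policy to the training run, for a total of $K'$ episodes. Then $a^*$ is played at $s_0$ with probability at least $1/3$.

Generate each choice state from its type and an independent uniform index in $\{1,\dots,N\}$. Except with probability $K'^2/N$, all indices are distinct. Given this event, each observed name is uniform among the unused names, whatever the types are. Until $a^*$ is first played, the interaction therefore agrees in law with one that does not depend on $a^*$. Hence
$$\frac13\le\frac{K'}{|\mathcal A|}+\frac{K'^2}{N},$$
which forces $K'>|\mathcal A|/4$.

**(c)** Let $F$ be a DNF formula with at most $\ell$ terms in $j$ variables, and let $z$ be drawn from an arbitrary distribution on $\{0,1\}^j$. We construct a weak learner. If $|\mathbb P(F=1)-1/2|>1/(12\ell)$, a constant hypothesis has advantage at least $1/(12\ell)$. Otherwise, some term is satisfied with probability at least $1/(3\ell)$. Let $\operatorname{viol}(z)$ count the violated literals of that term. This is an affine function of $z$.

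From $s_0$, move to the random state $z$, which has two entries. With $\iota=1/(8j)$, they are:

| Action | $x_e$ | $\beta_e$ | $\theta\cdot x_e$ |
|---|---|---|---|
| pass | $(1,0,0)$ | $3/8$ | $3/8$ |
| bet | $(1,1,z)$ | $3/8+\iota(2F(z)-1)$ | $3/8+\iota(1-2\operatorname{viol}(z))$ |

We have $0\le\theta\cdot x_e\le\beta_e$, because $F(z)=0$ implies $\operatorname{viol}(z)\ge1$. Betting exactly when the term is satisfied, and then playing $Z=-\tau$, gives benefit at least $\beta^*=3/8+\iota/(3\ell)$. Take $h=\iota/(6\ell)$. Since the benefit is at most $\mathbb E\beta_e$, a successful output satisfies
$$\mathbb E\big[\mathbf 1\{\text{bet}\}(2F(z)-1)\big]\ge\frac1{6\ell}.$$
Its decision to bet thus predicts $F$ with accuracy at least $\mathbb P(F=0)+1/(6\ell)\ge1/2+1/(12\ell)$. Computing this decision does not require the label of $z$.

An episode can be simulated from one labeled example without knowing $\theta$. The label determines $\beta_e$, and hence the law of the payment state. For the choice state, use a fresh random name. As in (b), $K'$ simulated episodes are within total variation distance $K'^2/N$ of the real ones. This is negligible for names of polynomial length.

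The assumed solver therefore gives a polynomial-time weak learner for every distribution. Validation on fresh examples fixes the output's random coins and selects between it and the two constant hypotheses. Polynomial-time weak learnability implies polynomial-time PAC learnability (Schapire, 1990), which proves (c). ∎
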